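\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\la}{\log(1/\alpha)}

\title{Certifying the Robustness Radius for Randomized Smoothing\\ beyond the Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized smoothing (RS) turns $n$ noisy evaluations of a classifier into a robustness radius that is correct with probability $1-\alpha$. This radius falls short of the ideal one for $n=\infty$, and the known scaling laws put the average drop at order $1/\sqrt n$. We give a black-box certifier, for the same smoothed classifier and the same confidence, whose average drop is $O(\la\log^2 n/n)$. The bound holds for every base classifier, provided that $n$ exceeds the input dimension $d$ by a logarithmic factor and that the class probability has a bounded density across inputs. For the uniform density on $[1/2,1)$, we prove that this rate is optimal up to a constant factor. We also prove that a condition on the dimension is needed: when $d\ge 2n+6$, no certifier can beat the square-root law on all linear classifiers.
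\end{abstract}

\section{Introduction}

Deep neural networks (DNNs) can change their prediction under very small changes of the input~\cite{szegedy}. \emph{Randomized smoothing} (RS)~\cite{cohen} is a remedy that treats the network as a black box. It predicts the class $A$ that is most likely under Gaussian noise of level $\sigma$. If this class has probability $p_A>1/2$, the prediction is constant within the \emph{ideal radius} $\sigma\Phi^{-1}(p_A)$, where $\Phi$ is the normal distribution function. As $p_A$ is unknown, it is bounded from $n$ runs of the network at an error rate $\alpha$. These runs are the main cost of certification, and using fewer of them gives a smaller radius.

Seferis, Kollias and Cheng~\cite{seferis24} quantified this trade-off. Let $r_\sigma(\alpha,n)$ be the average certified radius divided by the average ideal radius. For $p_A$ uniform on $[\beta,1)$ across inputs, their main theorem gives the approximation
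\begin{equation}\label{eq:old}
r_\sigma(\alpha,n)\approx 1-\Theta\,\frac{z_\alpha}{\sqrt n},\qquad z_\alpha=\Phi^{-1}(1-\alpha/2),
\end{equation}
for the standard certifier, with $\Theta=1.64$ for $\beta\ge0.8$ and $\Theta=2$ for $\beta=0.5$. Under this law, halving the drop takes four times as many samples.

In this paper, we remove the square root. Put $L=\log(n/\alpha)$ and suppose that
\begin{equation}\label{eq:n}
n\ge C_0\,(d+L)\,L,
\end{equation}
where $d$ is the input dimension and $C_0$ is an absolute constant. We construct a certifier that runs the network at most $n$ times, errs with probability at most $\alpha$, and achieves
\begin{equation}\label{eq:new}
r_\sigma(\alpha,n)\ge 1-C_\beta\,\frac{\la\,\log^2 n}{n}
\end{equation}
for every $\beta\in[1/2,1)$. Nothing is assumed about the network, and no error term is neglected.

The idea is to let the geometry of the network pay for the sampling error. Suppose that the region where the network does not output $A$ is at distance $Q$ from the nearest halfspace, in a suitable weighted sense. The smoothed classifier is then robust beyond the ideal radius, by a margin of order $Q$. On the other hand, we can learn a nearly closest halfspace and use it as a control variate, which reduces the sampling error to order $\sqrt{Q\log n/n}$. Whatever $Q$ is, the error exceeds the margin by at most order $\log n/n$.

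Our contributions are the following.
\begin{itemize}
\item A certifier whose point-wise radius drop is $O(\la\log n/n)$ for fixed $p_A$ (Thm.~\ref{thm:point}), and whose drops in average radius and certified accuracy are $O(\la\log^2n/n)$ (Thms.~\ref{thm:avg} and~\ref{thm:acc}).
\item Lower bounds for all black-box certifiers. They match the point-wise rate, and they match Eq.~\eqref{eq:new} for $\beta=1/2$ (Thm.~\ref{thm:low}). They also show that the order in Eq.~\eqref{eq:old} is unavoidable when $d\ge2n+6$ (Thm.~\ref{thm:dim}).
\end{itemize}

\section{Related Work}

The standard certifier~\cite{cohen} applies the Clopper--Pearson bound to independent votes. The expected distance of this bound from $p_A$ has order $n^{-1/2}$~\cite{thulin}. The closest works to ours are~\cite{seferis24} and its successor~\cite{seferis25}, which states Eq.~\eqref{eq:old} for $\beta\ge0.7$ without uniformity. Vor\'a\v{c}ek~\cite{voracek} showed that a randomized Clopper--Pearson bound is optimal among binomial confidence bounds. Input-specific and sequential schemes~\cite{chen,horvath,voracek,cullen,park} save samples by adapting $n$ to the input or to a target radius. They still bound $p_A$ from independent votes, so their precision remains of order $n^{-1/2}$. Proxy certificates~\cite{proxy} save samples by moving to a marginal guarantee, whereas we keep the point-wise one.

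It is known that information beyond $p_A$ can certify a larger radius when the classifier is not linear~\cite{mohapatra,dsrs,ettedgui}. Our Lemma~\ref{lem:slack} is a quantitative Neyman--Pearson inequality of this kind, in the spirit of stability results for Gaussian isoperimetry~\cite{eldan}. Control variates and importance sampling are classical. Within RS, incremental certification~\cite{ugare} already estimates the disagreement with a reference network. What is new here is the balance between the larger radius and the smaller variance. To our knowledge, it gives the first rate faster than $n^{-1/2}$ that holds uniformly over classifiers.

Finally, our halfspace learner follows the design of Diakonikolas, Kane and Ma~\cite{dkm}: a warm start from noisy copies of minority-class points, followed by localization~\cite{abl,dks}. We need a guarantee for a margin-weighted loss with $O(d\log n)$ queries, so we give a full analysis of a variant. The instances in Thm.~\ref{thm:low} resemble the margin-noise instances of active learning~\cite{castro}.

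\section{Preliminaries: Randomized Smoothing}

Let $f:\mathbb R^d\to\{1,\dots,K\}$ be measurable and let $Z\sim N(0,I)$. The smoothed classifier is
\[
g_\sigma(\x)=\arg\max_y\ \Pb[f(\x+\sigma Z)=y].
\]
For a class $A$, put $p_A=\Pb[f(\x+\sigma Z)=A]$. The ideal radius is $R_\sigma(p_A)=\sigma\Phi^{-1}(p_A)$ if $p_A>1/2$, and $0$ otherwise.

A \emph{certifier with $n$ samples} is a randomized algorithm that sees only the map $z\mapsto f(\x+\sigma z)$ and evaluates it at no more than $n$ adaptively chosen points. It abstains, or returns a class and a radius. It is \emph{$\alpha$-sound} if, for every $f$ and $\x$, the probability of returning a false certificate is at most $\alpha$. A certificate is false if $g_\sigma$ differs from the returned class somewhere in the open Euclidean ball of the returned radius around $\x$.

Let $\hat R_A$ be the returned radius if the returned class is $A$, and $0$ otherwise. If $p_A$ has density $\Pr(p)$ across inputs, we define
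\begin{align*}
R_\sigma^{\alpha,n}(p)&=\inf_{(f,\x):\ p_A=p}\E\min\{\hat R_A,R_\sigma(p)\},&
\bar R_\sigma(\alpha,n)&=\int R_\sigma^{\alpha,n}(p)\Pr(p)\,dp,\\
\bar R_\sigma(0,\infty)&=\int R_\sigma(p)\Pr(p)\,dp,&
r_\sigma(\alpha,n)&=\bar R_\sigma(\alpha,n)/\bar R_\sigma(0,\infty).
\end{align*}
The cap at $R_\sigma(p)$ stops a certifier from profiting from a huge radius on the event where it is allowed to be wrong. The cap and the infimum can only lower the value. Our guarantees therefore also hold for the plain expected radius of any fixed classifier, which is the quantity studied in~\cite{seferis24}. All our bounds are point-wise in $p$, so the integral defining $\bar R_\sigma(\alpha,n)$ may be read as an inner or an outer integral.

Throughout, $\alpha\le1/16$, logarithms are natural, $\varphi=\Phi'$ and $w_+=\max\{w,0\}$. The letters $C,c$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such factors. We use three standard facts; see, e.g.,~\cite{vershynin}.
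\begin{itemize}
\item[(F1)] For $w\ge0$, we have $\Phi(-w)\asymp\varphi(w)/(1+w)$ and $\Phi(w)-\frac12\asymp\min\{1,w\}$.
\item[(F2)] Let $\hat\mu$ be the average of $k$ i.i.d.\ variables in $[0,1]$ with mean $\mu$. Except with probability $\alpha/n^2$, we have $|\sqrt{\hat\mu}-\sqrt\mu|\le C\sqrt{L/k}$, and hence $|\hat\mu-\mu|\le C\sqrt{L/k}$. This follows from Bernstein's inequality.
\item[(F3)] Let $(I_i,G_i)$, $i\le k$, be i.i.d.\ pairs, where $I_i\in\{0,1\}$ and $G_i$ is an orthogonal projection of a standard Gaussian vector in $\mathbb R^d$. Except with probability $\alpha/n^2$, the average of the $I_iG_i$ is within $C\sqrt{(d+L)/k}$ of its mean. This follows from sub-Gaussian concentration and a union bound over a $\frac12$-net of the sphere.
\end{itemize}

\section{Reducing the Radius Drop}

In this section, we construct the certifier and analyze it, assuming Eq.~\eqref{eq:n} throughout.

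\subsection{The General Approach}

For a class $A$, write
\[
F(z)=\mathbf 1[f(\x+\sigma z)\ne A],\qquad a=\E F(Z)=1-p_A,\qquad t=\Phi^{-1}(p_A).
\]
For a unit vector $u$ and $s\in\mathbb R$, let $H_{u,s}(z)=\mathbf 1[\ip uz>s]$. Given a scale $\lambda>0$, we measure the distance of $F$ from halfspaces by
\[
Q(u,s)=\E\big[\,|F(Z)-H_{u,s}(Z)|\,\min\{1,\lambda|\ip uZ-s|\}\,\big],\qquad Q^*=\inf_{u,s}Q(u,s).
\]
Letting $s\to\infty$ shows that $Q^*\le a$. Our first lemma converts this distance into additional radius.

\begin{lemma}\label{lem:slack}
Let $1/2<p_A<1$ and $\lambda>0$. Then $g_\sigma(\x+\delta)=A$ whenever
\[
\|\delta\|<\sigma\,\Phi^{-1}\big(p_A+\tfrac12\min\{1,t/\lambda\}\,Q^*\big).
\]
\end{lemma}

\begin{proof}
Write $\delta=\sigma\rho u$ with $\rho\ge0$ and $\|u\|=1$, and put $D=F-H_{u,\rho}$ and $\ell(z)=\ip uz-\rho$. The law of $Z+\rho u$ has density $e^{\rho^2/2}e^{\rho\ell}$ with respect to that of $Z$, and $\E H_{u,\rho}(Z+\rho u)=1/2$. Moreover, $D\le0$ where $\ell>0$, and $D\ge0$ elsewhere. Hence
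\[
e^{-\rho^2/2}\big(\E F(Z+\rho u)-\tfrac12\big)=\E[De^{\rho\ell}]=\Phi(\rho)-p_A-\E\big[|D|\,|e^{\rho\ell}-1|\big].
\]
This is negative if $\rho<t$. If $\rho\ge t$, then
\[
|e^{\rho\ell}-1|\ge\tfrac12\min\{1,\rho|\ell|\}\ge\tfrac12\min\{1,t/\lambda\}\min\{1,\lambda|\ell|\}.
\]
The last expectation is then at least $\frac12\min\{1,t/\lambda\}Q^*$, so the expression is again negative. In both cases, $A$ has probability above $1/2$ at $\x+\delta$.
\end{proof}

Algo.~\ref{alg} uses this lemma as follows. Lines 1--2 choose a class and estimate its error roughly. Lines 3--5 learn a halfspace and estimate its distance from $F$. Line 6 estimates $a$ by sampling mostly near the boundary of that halfspace. Line 7 subtracts a bonus $B$ that is justified by Lemma~\ref{lem:slack}.

In the algorithm, $G\sim N(0,I)$, $U$ is uniform on $[-1,1]$, and all draws are fresh and independent. We write $\mathrm{unit}(w)=w/\|w\|$, with a fixed unit vector as the value at $w=0$. The absolute constants $C_1,C_2,C_3$ are fixed in the proofs below.

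\begin{algorithm}[t]
\caption{Certification with a halfspace control variate}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $f,\x,\sigma,n,\alpha$. Put $m=\lfloor n/6\rfloor$ and $J=\lceil\log_2n\rceil$.
\STATE Let $A$ be the most frequent label among $m$ samples $f(\x+\sigma G)$. This defines $F$.
\STATE Draw $m$ standard Gaussian points, and let $X_1,\dots,X_N$ be those with $F=1$. Put $a_0=(N+L)/m$. If $a_0>\frac12-C_1\sqrt{L/m}$, \textsf{ABSTAIN}. Otherwise put $s=\Phi^{-1}(1-a_0)$, $\lambda=1+s$, $\tau=s/\lambda$ and $\theta=\sqrt{1-\lambda^{-2}}$.
\STATE Let $\mu$ be the average of $m$ copies of $F(\theta X+G/\lambda)\,G$, with $X$ drawn uniformly from $X_1,\dots,X_N$ (put $\mu=0$ if $N=0$). Put $v_0=\mathrm{unit}(\mu)$.
\STATE For $j=0,\dots,J-1$, put $h_j=2^{-j}/\lambda$ and let $\mu_j$ be the average of $\lfloor m/J\rfloor$ copies of $F(G^\perp+(s+h_jU)v_j)\,G^\perp$, where $G^\perp=G-\ip G{v_j}v_j$. Put $v_{j+1}=\mathrm{unit}(v_j+2h_j\mu_j)$.
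\STATE Estimate $Q(v_0,s),\dots,Q(v_J,s)$ by averages over one set of $m$ standard Gaussian points. Let $\hat Q$ be the smallest estimate and $v$ its direction. Put $V=\hat Q+L/m$.
\STATE Put $\omega(z)=\min\{1,\lambda|\ip vz-s|+1/n\}$ and $\Lambda=\E[1/\omega(Z)]$. Let $\hat a$ be $a_0$ plus the average of $m$ copies of $\Lambda\omega(Y)(F(Y)-H_{v,s}(Y))$, where $Y$ has density $1/(\Lambda\omega)$ with respect to $N(0,I)$.
\STATE Put $B=\dfrac{\tau V}{C_2\lambda^3}$, $\ \varepsilon=\dfrac{C_3\lambda^3\Lambda\la}{\tau m}+\dfrac Lm$ and $q=\max\{\hat a-B+\varepsilon,\,1/m\}$.\\ If $q<\frac12$, return $A$ and $\sigma\Phi^{-1}(1-q)$. Otherwise \textsf{ABSTAIN}.
\end{algorithmic}
\end{algorithm}

The algorithm evaluates $f$ at most $6m\le n$ times. Computing $\Lambda$ and sampling $Y$ are one-dimensional tasks, since $\omega$ depends only on $\ip vz$. If line 2 does not abstain, then $a_0=\Phi(-s)\ge1/n$, and (F1) gives
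\begin{equation}\label{eq:flat}
\lambda^2\le CL,\qquad\text{and}\qquad \varphi(w)\asymp\lambda a_0\quad\text{for }|w-s|\le2/\lambda .
\end{equation}

\begin{lemma}\label{lem:pilot}
Fix the class chosen in line 1 and suppose $a>0$. For a suitable $C_1\ge1$, the following hold outside an event of probability $\alpha/n^2$ that depends only on $N$.
\begin{enumerate}
\item $a\le Ca_0$, $\ a_0\le2a+CL/m$, and $|a-a_0|\le C\sqrt{a_0L/m}$.
\item If $a\le\frac12-2C_1\sqrt{L/m}$, then line 2 does not abstain.
\item If line 2 does not abstain, then $a<\frac12$, $\ \tau\asymp\min\{1,t\}$ and $\lambda\le C(1+t)$. In particular, $\min\{1,t/\lambda\}\ge c\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (F2), $|\sqrt{a_0}-\sqrt a|\le C\sqrt{L/m}$. Together with $a_0\ge L/m$, this gives item 1. As $a_0\le2$, we can choose $C_1$ so that $|a-a_0|\le\frac12C_1\sqrt{L/m}$, which gives item 2.

If line 2 does not abstain, the same inequality puts $\frac12-a$ between $\frac12(\frac12-a_0)$ and $\frac32(\frac12-a_0)$. By (F1), $\min\{1,t\}\asymp\min\{1,s\}\asymp\tau$. Finally, if $s\ge t$, then $a_0=\Phi(-s)\le e^{-(s-t)^2/2}a$. Thus $a\le Ca_0$ forces $s\le t+C$.
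\end{proof}

The next lemma shows that the learned halfspace is nearly the best one. As it holds for every $F$, a large value of $V$ is evidence that \emph{no} halfspace is close to $F$.

\begin{lemma}\label{lem:learn}
Condition on the chosen class and on a value of $N$ for which Lemma~\ref{lem:pilot} applies and line 2 does not abstain. If $C_0$ is large enough, then except with probability $(2J+4)\alpha/n^2$,
\[
V\le C\lambda^3(Q^*+L/m)\qquad\text{and}\qquad Q(v,s)\le CV .
\]
\end{lemma}

\begin{proof}
We use (F2) and (F3) at most $2J+4$ times, and we assume that every use succeeds. Put $Q_0=Q^*+L/m$. By (F2), applied to the $J+1$ estimates in line 5,
\[
Q(v,s)\le2\hat Q+CL/m,\qquad \hat Q\le2\min_jQ(v_j,s)+CL/m .
\]
So it suffices to find $j$ with $Q(v_j,s)\le C\lambda^3Q_0$. Put $y=\sqrt{Q_0/a_0}$ and note that $y\ge n^{-1/2}$. We use a large constant $C_*$ and a small constant $\kappa$. The constants are chosen in the order $C_*,\kappa,C_0$.

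\medskip\noindent\textbf{[Case 1 - $y>\kappa\lambda^{-3/2}$]} Every $j$ works, because $Q(v_j,s)\le a+a_0\le Ca_0\le C\kappa^{-2}\lambda^3Q_0$.

\medskip\noindent\textbf{[Case 2 - $y\le\kappa\lambda^{-3/2}$]} Choose $(u,s^*)$ with $Q(u,s^*)\le Q_0$, and write $H^*=H_{u,s^*}$. Since $L/m\le y^2a_0$, we have
\[
|a-a_0|\le Cya_0,\qquad N=ma_0-L\ge L/(2y^2).
\]
In parts (a)--(c), the constants $C,c$ do not depend on $C_*$, $\kappa$ or $C_0$.

\smallskip\noindent\emph{(a) The threshold is already accurate.} Outside the slab $|\ip uz-s^*|\le y/\lambda$, the weight in $Q(u,s^*)$ is at least $y$. So the points outside the slab with $F\ne H^*$ have Gaussian measure at most $Q_0/y=ya_0$. It follows that
\[
\Phi(-s^*-y/\lambda)\le\Phi(-s)+Cya_0,\qquad \Phi(-s^*+y/\lambda)\ge\Phi(-s)-Cya_0 .
\]
For small $\kappa$, Eq.~\eqref{eq:flat} now bounds $|s^*-s|$, and then the measure of the slab. We obtain
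\begin{equation}\label{eq:near}
|s^*-s|\le Cy/\lambda\le1/\lambda,\qquad |s^*|\le\lambda,\qquad \Pb[F(Z)\ne H^*(Z)]\le Cya_0 .
\end{equation}

\smallskip\noindent\emph{(b) Line 3 gives $\|v_0-u\|\le h_0/100$.} Given $N$, the $X_i$ are i.i.d.\ with the law of $Z$ conditioned on $F(Z)=1$. For a point $X$, define
\[
\psi(X)=\varphi\big(\lambda(s^*-\theta\ip uX)\big),\qquad \chi(X)=\Pb_G[F\ne H^*\text{ at }\theta X+G/\lambda].
\]
Then $\E_G[H^*(\theta X+G/\lambda)G]=\psi(X)u$. Since $\theta Z+G/\lambda$ is standard Gaussian, Eq.~\eqref{eq:near} gives $\E\chi(X_1)\le Cya_0/a\le Cy$.

The slab $s^*<\ip uz\le s^*+1/\lambda$ has measure at least $ca_0$, and $F=1$ on all of it except for measure $Cya_0$. So it contains $X_1$ with probability at least $c$. On this slab, $1-\theta\le\lambda^{-2}$ gives $\lambda|s^*-\theta\ip uz|\le1+|s^*|/\lambda\le2$. Hence $\E\psi(X_1)\ge c$. By (F2) and $\sqrt{L/N}\le2y$, the averages over $X_1,\dots,X_N$ satisfy $\bar\psi\ge c$ and $\bar\chi\le Cy$.

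Now condition on the $X_i$. By H\"older's inequality in each direction, $\E\mu$ is within $3^{1/4}\bar\chi^{3/4}\le C\kappa^{3/4}/\lambda$ of $\bar\psi u$. By (F3) and Eqs.~\eqref{eq:n} and~\eqref{eq:flat}, $\|\mu-\E\mu\|\le C/(\lambda\sqrt{C_0})$. For small $\kappa$ and large $C_0$, the claim follows from
\begin{equation}\label{eq:unit}
\|\mathrm{unit}(w)-\mathrm{unit}(w')\|\le2\|w-w'\|/\|w'\| .
\end{equation}

\smallskip\noindent\emph{(c) Each round of line 4 halves the error bound.} Suppose that $\|v_j-u\|\le h_j/100$ and $2^{-j}\ge C_*y$. We show that $\|v_{j+1}-u\|\le h_{j+1}/100$. Write $h=h_j$ and $u=\nu v_j+u_\perp$ with $u_\perp\perp v_j$. Then $\|u_\perp\|\le h/100$ and $1-\nu\le h^2/20000$. Since $sh\le1$, Eq.~\eqref{eq:near} gives $|\nu s-s^*|\le h/100$ for large $C_*$.

At the query point $z=G^\perp+(s+hU)v_j$, we have
\[
\ip uz-s^*=W+\nu hU,\qquad W=\ip{u_\perp}G+\nu s-s^* .
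\]
Given $G$, the probability that $H^*(z)=1$ is $\frac12+\frac W{2\nu h}$, clipped to $[0,1]$. Gaussian integration by parts therefore gives
\[
v_j+2h\,\E[H^*(z)G^\perp]=v_j+\Pb[|W|<\nu h]\,u_\perp/\nu .
\]
As $\E W^2\le2h^2/10^4$, the probability on the right is at least $0.999$. So this vector is within $h/10^4$ of $v_j+u_\perp/\nu=u/\nu$.

By Eq.~\eqref{eq:flat}, the law of $z$ has density at most $C/(h\lambda a_0)$ with respect to $N(0,I)$. Hence $\Pb[F(z)\ne H^*(z)]\le Cy/(\lambda h)\le C/C_*$. By Cauchy--Schwarz, replacing $H^*$ by $F$ moves the vector by at most $Ch/\sqrt{C_*}$. By (F3) and Eq.~\eqref{eq:n}, replacing the expectation by $\mu_j$ moves it by at most $Ch/\sqrt{C_0}$. For large $C_*$ and $C_0$, each of these is at most $h/10^4$. Eq.~\eqref{eq:unit} then gives $\|v_{j+1}-u\|\le6h/10^4\le h_{j+1}/100$.

\smallskip\noindent\emph{(d) From direction to distance.} Let $j$ be the first index with $2^{-j}<C_*y$. We have $j\le J$ because $y\ge n^{-1/2}$. By (a)--(c), both $\|v_j-u\|$ and $|s-s^*|$ are at most some $h\le Cy/\lambda$, and $h\le1/\lambda$ for small $\kappa$. Put
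\[
\ell=\ip{v_j}Z-s,\qquad \ell^*=\ip uZ-s^*,\qquad \Delta=|\ell-\ell^*| .
\]
Where $|\ell^*|>\Delta$, the two halfspaces agree and $|\ell|\le2|\ell^*|$. Elsewhere $|\ell|\le2\Delta$. Thus
\[
Q(v_j,s)\le2Q_0+2\lambda\,\E\big[\Delta\,\mathbf 1[|\ell^*|\le\Delta]\big].
\]
Splitting $v_j$ along $u$ and its orthogonal complement gives $\Delta\le\frac{h^2}2(|\ell^*|+|s^*|)+h|G'|+h$, where $G'$ is a standard normal variable independent of $\ell^*$. So $|\ell^*|\le\Delta$ implies $\Delta\le hS$, with $S=3+2|G'|$. The density of $\ell^*$ at $w$ is $\varphi(s^*+w)\le C\lambda a_0e^{\lambda|w|}$. The last expectation is therefore at most $C\lambda a_0h^2\,\E[S^2e^S]\le C\lambda a_0h^2$. We conclude that $Q(v_j,s)\le2Q_0+Ca_0y^2\le CQ_0$.
\end{proof}

\subsection{Point-wise Robustness Radius Drop}

We can now bound the drop at a single input. Let $\bar p=\Phi(\hat R_A/\sigma)$ be the probability whose ideal radius equals the certified one. For $t>0$, put
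\[
D_n(t)=\frac{(1+t)^3\,\big(1+\Phi(-t)\log n\big)}{\min\{1,t\}}+\log n .
\]

\begin{theorem}\label{thm:point}
There are absolute constants $C_0,\dots,C_3$ such that, under Eq.~\eqref{eq:n}, Algo.~\ref{alg} is $\alpha$-sound. Moreover, for every $f$, $\x$ and class $A$ with $1/2<p_A<1$, writing $t=\Phi^{-1}(p_A)$,
\begin{equation}\label{eq:point}
\E(p_A-\bar p)_+\le\frac{C\la\,D_n(t)}n,\qquad
R_\sigma(p_A)-R_\sigma^{\alpha,n}(p_A)\le\frac{C\sigma\la\,D_n(t)}{n\,\varphi(t)} .
\end{equation}
\end{theorem}

For fixed $p_A$, both bounds have order $\la\log n/n$. They replace the term $z_\alpha\sqrt{p_A(1-p_A)/n}$ in the point-wise theorem of~\cite{seferis24}.

\begin{proof}
If the class chosen in line 1 has $a=0$, then $F=0$ almost everywhere and every radius is correct. So assume $a>0$. The exceptional events of Lemmas~\ref{lem:pilot} and~\ref{lem:learn} have total probability at most $(2J+5)\alpha/n^2\le\alpha/n$. Condition on an outcome of lines 1--5 outside these events in which line 2 does not abstain.

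The terms averaged in line 6 have mean $\E[F(Z)-H_{v,s}(Z)]=a-a_0$, so $\E\hat a=a$. They are bounded by $\Lambda$ in absolute value, and their second moment is
\begin{equation}\label{eq:var}
\Lambda\,\E\big[\omega(Z)\,|F(Z)-H_{v,s}(Z)|\big]\le\Lambda\big(Q(v,s)+1/n\big)\le C\Lambda V .
\end{equation}

\noindent\textbf{[Soundness]} By Lemmas~\ref{lem:pilot} and~\ref{lem:learn}, we can fix $C_2$ so large that
\[
2B\le\tfrac12\min\{1,t/\lambda\}\,Q^*+L/m .
\]
By Bernstein's inequality, except with probability $\alpha/2$,
\[
a-\hat a\le C\sqrt{\frac{\Lambda V\la}m}+\frac{C\Lambda\la}m\le B+\frac{C_3\lambda^3\Lambda\la}{\tau m}=B+\varepsilon-\frac Lm .
\]
The second inequality holds for large $C_3$, by $V=C_2\lambda^3B/\tau$, the AM--GM inequality and $\lambda^3/\tau\ge1$. Consequently,
\[
q\ge a-2B+L/m\ge a-\tfrac12\min\{1,t/\lambda\}\,Q^* ,
\]
and the certificate is correct by Lemma~\ref{lem:slack}. The total error probability is at most $\alpha/n+\alpha/2\le\alpha$.

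\medskip\noindent\textbf{[Size of the drop]} Now let $A$ be the class in the statement. We use $L\le2\la\log n$. Suppose first that $p_A-\frac12<2C_1\sqrt{L/m}$, which is at most $\frac14$ for large $C_0$. Then
\[
p_A-\bar p\le p_A-\tfrac12\le\frac{4C_1^2L}{m\,(p_A-\frac12)}\le\frac{CL}{nt}.
\]
This suffices, since $D_n(t)\ge c\log n/t$ in this range.

Otherwise, line 1 chooses $A$ except with probability $1/n$, by Hoeffding's inequality. All exceptional events together contribute at most $2/n$ to the expectation. Outside them, line 2 does not abstain and $\bar p=\max\{\frac12,1-q\}$. Hence
\[
(p_A-\bar p)_+\le(\hat a-a-B)_++\varepsilon+1/m .
\]
The inequality $(w-B)_+\le w^2/(4B)$ and Eq.~\eqref{eq:var} bound the conditional expectation of the first term by $C\Lambda V/(mB)\le C\varepsilon$. It remains to bound $\varepsilon$. By Eq.~\eqref{eq:flat},
\[
\Lambda\le1+C\lambda a_0\int_0^{1/\lambda}\frac{dw}{\lambda w+1/n}\le1+Ca_0\log n\le C(1+a\log n),
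\]
where the last step uses Lemma~\ref{lem:pilot} and $L\log n\le n$. Item 3 of Lemma~\ref{lem:pilot} now gives $\varepsilon\le C\la D_n(t)/n$. This proves the first bound. The second follows because $\Phi^{-1}$ has derivative at most $1/\varphi(t)$ on $[\frac12,p_A]$.
\end{proof}

\paragraph{(Remark)} The number $\bar p$ is not a lower confidence bound for $p_A$. It may exceed $p_A$ by the margin in Lemma~\ref{lem:slack}, while the certificate for $g_\sigma$ remains correct.

\subsection{Average Robustness Radius Drop}

Integrating the point-wise bound gives our main result.

\begin{theorem}\label{thm:avg}
Assume Eq.~\eqref{eq:n} and $\Pr(p)\le M$ on $(1/2,1)$. Then Algo.~\ref{alg} satisfies
\[
\bar R_\sigma(0,\infty)-\bar R_\sigma(\alpha,n)\le C\sigma M\,\frac{\la\log^2n}n .
\]
In particular, if $p_A$ is uniform on $[\beta,1)$ with $1/2\le\beta<1$, then
\[
r_\sigma(\alpha,n)\ge1-\frac C{\varphi(\Phi^{-1}(\beta))}\cdot\frac{\la\log^2n}n .
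\]
\end{theorem}

\begin{proof}
Substitute $p=\Phi(t)$, so that $\Pr(p)\,dp\le M\varphi(t)\,dt$, and put $t_1=\sqrt{2\log n}$. For $t<n^{-1/2}$ and for $t>t_1$, we bound the drop by the whole radius $\sigma t$. These ranges contribute at most $\sigma M(1/n+\varphi(t_1))\le2\sigma M/n$.

In the remaining range, we apply Eq.~\eqref{eq:point}, whose factor $1/\varphi(t)$ cancels. We have $D_n(t)\le C\log n/t$ for $t\le1$, and $D_n(t)\le C(t^3+\log n)$ for $t\ge1$. Hence $\int_{n^{-1/2}}^{t_1}D_n(t)\,dt\le C\log^2n$, which proves the first claim. In the uniform case, $M=1/(1-\beta)$ and $\bar R_\sigma(0,\infty)=\sigma M\varphi(\Phi^{-1}(\beta))$.
\end{proof}

\paragraph{(Observation)} For fixed $d$, $\alpha$ and $\beta$, a relative drop of $\epsilon$ now takes $O(\epsilon^{-1}\log^2(1/\epsilon))$ samples, against order $\epsilon^{-2}$ under Eq.~\eqref{eq:old}. The dimension enters only through Eq.~\eqref{eq:n}.

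\subsection{Certified Accuracy Drop}

Let $A$ be the true label of a random input. For $R_0>0$, put $p_0=\Phi(R_0/\sigma)$. The certified accuracy drop is $\Delta acc_{R_0}(\alpha,n)=\Pb[p_A\ge p_0]-\Pb[\hat R_A\ge R_0]$. The estimate given in~\cite{seferis24}, for the uniform density on $[1/2,1)$, is $z_\alpha/\sqrt n$.

\begin{theorem}\label{thm:acc}
Under the assumptions of Thm.~\ref{thm:avg}, $\Delta acc_{R_0}(\alpha,n)\le C_{p_0}M\la\log^2n/n$, where $C_{p_0}$ depends only on $p_0$.
\end{theorem}

\begin{proof}
The drop is at most $\Pb[p_A\ge p_0,\ \bar p<p_0]$. Inputs with $p_0\le p_A\le p_0+1/n$ contribute at most $M/n$. For larger $p_A$, we have $D_n(t)\le C_{p_0}((1+t)^3+\log n)$. Markov's inequality and Eq.~\eqref{eq:point} give
\[
\Pb[\bar p<p_0\mid\x]\le\frac{C_{p_0}\la}n\cdot\frac{(1+t)^3+\log n}{p_A-p_0}.
\]
The integral of the last fraction over $p_A\in(p_0+1/n,1)$ is at most $C_{p_0}\log^2n$.
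\end{proof}

\section{Evaluation}

We evaluate Algo.~\ref{alg} analytically, by comparing it with the best that any sound certifier can do. We report no experiments. Both lower bounds use the following standard testing inequality.

\begin{lemma}\label{lem:test}
If $P'(E)\le\alpha\le1/16$ and $\mathrm{KL}(P\|P')\le\frac14\la$, then $P(E)\le\frac12$.
\end{lemma}

\begin{proof}
By data processing, $\mathrm{KL}(P\|P')\ge P(E)\la-\log2$. Moreover, $\log2\le\frac14\la$.
\end{proof}

We first show that the logarithms in our bounds are needed, in every dimension.

\begin{theorem}\label{thm:low}
For each $T\ge1$, there are $c_T>0$ and $n_T$ such that the following holds. Let $d\ge1$ and $n\ge\max\{n_T,\log^2(1/\alpha)\}$. For every $\alpha$-sound certifier with $n$ samples, and every $p_A$ with $t=\Phi^{-1}(p_A)\in[n^{-1/8},T]$,
\[
R_\sigma(p_A)-R_\sigma^{\alpha,n}(p_A)\ge c_T\,\sigma\,\frac{\la\log n}{n\,t}.
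\]
Consequently, if $p_A$ is uniform on $[\beta,1)$ and $n\ge\max\{n_\beta,\log^2(1/\alpha)\}$, then
\[
1-r_\sigma(\alpha,n)\ge c_\beta\,\frac{\la}n\cdot\begin{cases}\log^2n&\text{if }\beta=1/2,\\ \log n&\text{if }\beta>1/2,\end{cases}
\]
where $c_\beta>0$ and $n_\beta$ depend only on $\beta$.
\end{theorem}

\begin{proof}
We construct two error profiles along the first coordinate that $n$ samples cannot tell apart, and then realize them by deterministic classifiers.

\medskip\noindent\textbf{[Step 1 - The first profile]} For a constant $K_T\ge1$ to be chosen, put
\[
\xi=\sqrt{\frac{\la}{8n}},\qquad b=\frac\xi{24K_Tt},\qquad k(w)=\frac{b^2}{2(b+w)^2}\quad(w\ge0).
\]
Then $\xi\le n^{-1/4}$ and $b\le n^{-1/8}$. For a center $y_0\in[t,2t]$, define the continuous function $\eta:\mathbb R\to(0,1)$ by $\eta(y_0-w)=k(w)$ and $\eta(y_0+w)=1-k(w)$ for $w\ge0$. By symmetry, $\E\eta(Z_1+y_0)=\frac12$. Also,
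\[
\E\eta(Z_1)-\Phi(-y_0)=\int_0^\infty k(w)\big(\varphi(y_0-w)-\varphi(y_0+w)\big)\,dw .
\]
The bracket equals $2\varphi(y_0)e^{-w^2/2}\sinh(y_0w)$, which lies between $0$ and $C_T\,t\,w\,e^{-w^2/4}$. So the integral lies between $0$ and $C_T\,tb^2\log(1/b)$, for a constant $C_T$ depending only on $T$.

On $[t,2t]$, we have $\varphi\ge\varphi(2T)$. Choose $K_T\ge C_T/\varphi(2T)$, and then $n_T$ so large that $K_Tb^2\log(1/b)\le1$. The intermediate value theorem gives a center with
\begin{equation}\label{eq:center}
\E\eta(Z_1)=\Phi(-t),\qquad t\le y_0\le t+K_Ttb^2\log(1/b)=t+\tfrac1{24}\xi b\log(1/b).
\end{equation}

\noindent\textbf{[Step 2 - The second profile]} Put $\eta'=\eta+\xi\sqrt\eta\,(1-\eta)$. At every point, $\eta'\ge\eta$ and $1-\eta'\ge(1-\eta)/2$. The divergence between the two Bernoulli laws thus satisfies
\begin{equation}\label{eq:kl}
\mathrm{kl}(\eta,\eta')\le\frac{(\eta'-\eta)^2}{\eta'(1-\eta')}\le2\xi^2 .
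\end{equation}
Keeping only the contribution of $[y_0-1,y_0]$, we also get
\[
\E\eta'(Z_1+y_0)-\tfrac12\ge\frac{\xi\varphi(1)}2\int_0^1\sqrt{k(w)}\,dw\ge\tfrac1{12}\xi b\log(1/b).
\]
The map $y\mapsto\E\eta'(Z_1+y)$ is $\frac12$-Lipschitz. Hence $\E\eta'(Z_1+\rho)>\frac12$ at $\rho=y_0-\frac1{12}\xi b\log(1/b)$. By Eq.~\eqref{eq:center} and $\xi\le t$,
\begin{equation}\label{eq:rho}
0\le\rho\le t-\tfrac1{24}\xi b\log(1/b).
\end{equation}

\noindent\textbf{[Step 3 - Deterministic classifiers]} Cut $\mathbb R$ into intervals $I$ of length $\zeta$. Let $\eta_I=\E[\eta(Z_1)\mid Z_1\in I]$, let $\pi_I$ be the distribution function of $Z_1$ given $Z_1\in I$, and draw independent uniform $U_I\in[0,1)$. For $z_1\in I$, set $F(z)=1$ exactly when the fractional part of $\pi_I(z_1)+U_I$ is below $\eta_I$. This defines a two-class classifier.

For every value of the $U_I$, we have $\Pb[F(Z)=1\mid Z_1\in I]=\eta_I$. So $p_A=\Phi(t)$ exactly. Apply the same construction to $\eta'$ to obtain $F'$. The likelihood ratio of a shift by $\rho$ varies by a factor of at most $e^{\rho\zeta}$ on each $I$. Thus, for small $\zeta$, every realization satisfies $\E F'(Z+\rho e_1)>\frac12$. By soundness, the event $E=\{\hat R_A>\sigma\rho\}$ has probability at most $\alpha$ under $F'$.

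Fix the certifier's random seed. Its decision tree has finitely many query points, so for small $\zeta$ their distinct first coordinates lie in distinct intervals. As $\zeta\to0$, the probability of $E$ under $F$ therefore converges to its probability in a limit experiment. In that experiment, each new first coordinate $z_1$ receives an independent Bernoulli answer with mean $\eta(z_1)$, and repeated ones receive the earlier answer. By dominated convergence, this remains true after averaging over the seed. The same holds for $F'$ and $\eta'$.

By Eq.~\eqref{eq:kl} and the chain rule, the two limit experiments have divergence at most $2n\xi^2=\frac14\la$. Lemma~\ref{lem:test} shows that $E$ has probability at most $\frac12$ in the first one. Hence $R_\sigma^{\alpha,n}(p_A)\le\sigma(t+\rho)/2$. The point-wise claim follows from Eq.~\eqref{eq:rho} and $\log(1/b)\ge\frac18\log n$.

For $\beta=1/2$, integrate this bound against $2\varphi(t)\,dt$ over $[n^{-1/8},1]$, which gives a second factor $\log n$. For $\beta>1/2$, integrate over $[\Phi^{-1}(\beta),\Phi^{-1}(\beta)+1]$.
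\end{proof}

Next, we show that Eq.~\eqref{eq:n} cannot be weakened by more than a logarithmic factor in its dependence on $d$.

\begin{theorem}\label{thm:dim}
Let $d\ge2n+6$ and $n\ge2\la$. Every $\alpha$-sound certifier with $n$ samples satisfies
\[
R_\sigma^{\alpha,n}(p_A)\le\Big(1-\frac17\sqrt{\frac{\la}n}\Big)R_\sigma(p_A)\qquad\text{for all }p_A\in(\tfrac12,1),
\]
even if the infimum is restricted to linear classifiers. The same factor bounds $r_\sigma(\alpha,n)$ for every density $\Pr(p)$ with mass above $1/2$.
\end{theorem}

\begin{proof}
Let $F(z)=\mathbf 1[\ip wz>1]$, with $w$ uniform on the sphere of radius $1/t$. Then $p_A=\Phi(t)$, and the true robustness radius is exactly $\sigma t$. We compare $t$ with $t'=t\sqrt{1-\epsilon}$, where $\epsilon=\sqrt{\la/(3n)}\le\frac12$.

Strengthen the oracle so that a query $z$ returns $\ip wz$. By Gram--Schmidt, we may assume that the certifier makes exactly $n$ orthonormal queries. Given the earlier answers, the part of $w$ orthogonal to the earlier queries is uniform on a sphere. So the vector $Y$ of answers is independent of the seed and is distributed as the first $n$ coordinates of $w$.

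Put $k=d-n$. The law $P_t$ of $Y$ has density $c_{n,d}\,t^n(1-t^2\|y\|^2)^{(k-2)/2}$ on $t\|y\|<1$. Under $P_t$, the variable $S=t^2\|Y\|^2/(1-t^2\|Y\|^2)$ is a ratio of independent $\chi^2_n$ and $\chi^2_k$ variables. Thus
\[
\E S=\frac n{k-2},\qquad \E S^2=\frac{n(n+2)}{(k-2)(k-4)} .
\]
Using $-\log(1-\epsilon)\le\epsilon+\epsilon^2$, $\ \log(1+\epsilon S)\ge\epsilon S-\epsilon^2S^2/2$ and $k-4\ge n+2$, we obtain
\begin{align*}
\mathrm{KL}(P_t\|P_{t'})&=-\frac n2\log(1-\epsilon)-\frac{k-2}2\,\E\log(1+\epsilon S)\\
&\le\frac{n\epsilon^2}2+\frac{n(n+2)\epsilon^2}{4(k-4)}\le\frac34n\epsilon^2=\frac14\la .
\end{align*}
By soundness, the event $\{\hat R_A>\sigma t'\}$ has probability at most $\alpha$ under $P_{t'}$. By Lemma~\ref{lem:test}, it has probability at most $\frac12$ under $P_t$. For some $w$, the expected drop is therefore at least $\sigma(t-t')/2\ge\sigma t\epsilon/4$. It remains to note that $4\sqrt3<7$.
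\end{proof}

Under Eq.~\eqref{eq:n}, Thms.~\ref{thm:avg} and~\ref{thm:low} determine the best possible average drop for $p_A$ uniform on $[1/2,1)$:
\[
\inf_{\alpha\text{-sound certifiers}}\big(1-r_\sigma(\alpha,n)\big)\ \asymp\ \frac{\la\log^2n}n .
\]
For fixed $p_A$, Thms.~\ref{thm:point} and~\ref{thm:low} likewise agree on the order $\la\log n/n$. Thm.~\ref{thm:dim} covers the small sample sizes advocated in~\cite{seferis24}. Its dimension condition holds for $n\le1533$ on CIFAR-10 ($d=3072$) and for $n\le75261$ on ImageNet ($d=150528$). In those ranges, no black-box certifier can improve on the order of Eq.~\eqref{eq:old} in the worst case.

\section{Conclusion}

We showed that the square-root law for the certified radius is forced when the sample size is below about half the dimension, and can be broken once it exceeds the dimension by a logarithmic factor. In the second regime, one certifier achieves an average drop of $O(\la\log^2n/n)$ for every classifier. This rate is optimal when $p_A$ is uniform on $[1/2,1)$.

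Three questions remain. For $\beta>1/2$, our upper and lower bounds on the average drop differ by one factor $\log n$. The optimal rate for $n$ between $d/2$ and order $d\log n$ is open. Finally, our constants are large and not optimized, so we do not claim a gain at the sample sizes now used for image models. Tuning them for low-dimensional inputs is a natural next step.

\end{document}
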